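\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BOne}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mn}{{\rm min}}

\begin{document}

\begin{frontmatter}

\title{Approximations of convex Lov\'asz extensions and the cost of preserving convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Lov\'asz extension of a set function is convex exactly when the set function is submodular. We determine how well such an extension can be
approximated by Lov\'asz extensions of degree at most $k$, in the least squares sense on the unit cube and uniformly in the number of variables.
For submodular capacities, the worst error of the best approximation has order $k^{-2}$. If the approximation must itself be convex, the worst
error is $k^{-1/2+o(1)}$ as $k\to\infty$. An error $O(k^{-1/2})$ is always achieved by a submodular capacity that depends on only $k$ variables,
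and certain matroid rank functions show that this exponent cannot be improved. Thus, up to an $o(1)$ in the exponent, preserving convexity raises
the degree needed in the worst case to its fourth power. For plausibility functions, convexity can be preserved with an error $O(k^{-2})$.
\end{abstract}

\begin{keyword}
Lov\'asz extension \sep submodular function \sep discrete Choquet integral \sep $k$-additive capacity \sep shape preserving approximation \sep
matroid.
\end{keyword}
\end{frontmatter}

\section{Introduction and problem setting}

A set function $f:2^N\to\R$ on $N:=\{1,\ldots,n\}$ is described by $2^n$ numbers. A standard way to simplify it is to allow interactions only
within small groups. Write $f(S)=\sum_{T\subseteq S}a(T)$, and call {\em degree}\/ of $f$ the largest size of a set $T$ with $a(T)\neq 0$. The
{\em Lov\'asz extension}\/ of $f$ is the function on $[0,1]^n$ given by
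\begin{equation}\label{eq:lov}
\hat f(\bx)=\sum_{T\subseteq N}a(T)\,\mn_T(\bx)=\int_0^1 f(\{i\mid x_i>y\})\,dy,
\end{equation}
where $\mn_T(\bx):=\min_{i\in T}x_i$ and $\mn_\varnothing:=1$. A {\em capacity}\/ is a nondecreasing set function $v$ with $v(\varnothing)=0$ and
$v(N)=1$. Its Lov\'asz extension is a discrete Choquet integral, and the capacities of degree at most $k$ form the $k$-additive model of Grabisch
\cite{Gra97}.

Let $V_k$ be the space of Lov\'asz extensions of degree at most $k$, with the inner product and the norm of $L^2([0,1]^n)$. Following work on
pseudo-Boolean functions by Hammer and Holzman \cite{HamHol92} and by Grabisch, Marichal, and Roubens \cite{GraMarRou00}, Marichal and Mathonet
\cite{MarMat08} computed the orthogonal projector $A_k$ from $V_n$ onto $V_k$. One of their motivations was to replace a Choquet integral by a
simpler aggregation function. Two questions then arise. How large must $k$ be for a given accuracy? How much larger must it be if the
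approximation is to keep the shape of the original function?

We address these questions for convexity. By a theorem of Lov\'asz \cite{Lov83}, $\hat f$ is convex if and only if $f$ is {\em submodular}, that
is, $f(S\cup T)+f(S\cap T)\leqslant f(S)+f(T)$ for all $S,T$. Likewise, $\hat f$ is concave if and only if $f$ is {\em supermodular}. These
properties make $\hat f$ tractable in optimization, and the second one expresses a preference for balanced alternatives in decision making. For
$k\geqslant 1$, define
$$
E_k:=\sup_v\,\|\hat v-A_k\hat v\|,\qquad E_k^{\rm c}:=\sup_v\ \inf\{\|\hat v-\hat g\| \mid \hat g\in V_k\mbox{ convex}\},
$$
where the suprema range over all $n$ and all submodular capacities $v$ on $N$. We prove that
\begin{equation}\label{eq:main}
\frac 1{8k(k+1)}\leqslant E_k\leqslant\frac 2{k(k+1)}\qquad\mbox{and}\qquad k^{-1/2-\varepsilon}\leqslant E_k^{\rm c}\leqslant\frac
5{2\sqrt k}\, .
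\end{equation}
The lower bound on $E_k^{\rm c}$ holds for each $\varepsilon>0$ once $k$ is large enough, and the other three bounds hold for all $k$. Hence the
degree that guarantees an error $\eta$ is of order $\eta^{-1/2}$ without the convexity constraint, and is $\eta^{-2+o(1)}$ with it.

The bounds on $E_k$ come from an exact identity for the projectors $A_k$ (see Section 2). The upper bound on $E_k^{\rm c}$ is achieved by a
submodular capacity that ignores all but $k$ variables (see Section 3). Our main result is the lower bound on $E_k^{\rm c}$ (see Sections 4 and 5).
It shows that, as far as the exponent is concerned, convex functions with $k$-fold interactions among all the variables do no better in the worst
case than functions of $k$ variables. This obstruction does not occur for plausibility functions, for which we obtain convex approximations with
error $O(k^{-2})$.

The closest earlier results are due to Feldman and Vondr\'ak. They concern submodular functions with values in $[0,1]$ and the uniform measure on
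the vertices $\{0,1\}^n$. In that setting, the degree needed for a least squares error $\eta$ is $\eta^{-4/5}$ up to a logarithmic factor
\cite{FelVon15}, and a submodular approximation can be found that depends on $O(\eta^{-2}\log(1/\eta))$ variables \cite{FelVon16}.
Theorems~\ref{thm:free} and \ref{thm:junta} below are counterparts of these two results on the solid cube. One-sided approximation by $k$-additive
capacities was studied in \cite{Gra99}, and multiplicative approximation by special classes of submodular functions in \cite{Dev13}. We are not
aware of an earlier result showing that submodularity of the approximation changes the exponent of the least squares error.

Our lower bound adapts ideas from other areas. The hard functions are matroids built from sparse random hypergraphs, in the spirit of Balcan and
Harvey \cite{BalHar18}. We show that a supermodular function that detects the edges of such a hypergraph must also detect deep trees of edges
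from their leaves alone. This step resembles the conditioning arguments for mutual information used, for instance, in \cite{RagTan12}. We then
show that a function of low degree cannot detect these trees. Here we use the interpolation method developed for the collision problem by
Aaronson and Shi \cite{AarShi04} and Zhandry \cite{Zha12}, and we iterate it much as Bun and Thaler \cite{BunTha17} iterate their amplification of
approximate degree.

We use the following conventions. The map $f\mapsto 1-f(N\setminus\cdot\,)$ replaces $\hat f(\bx)$ by $1-\hat f(\BOne-\bx)$. It preserves degrees,
distances, and capacities, and it exchanges submodular and supermodular functions. We call it {\em conjugation}\/ and use whichever of the two
forms is more convenient. We omit braces for singletons and put $\Delta_if(S):=f(S\cup i)-f(S\setminus i)$. Finally, $\bS_p$ denotes a random
subset of $N$ that contains each element independently with probability $p$, so that
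\begin{equation}\label{eq:russo}
\frac d{dp}\,\E f(\bS_p)=\sum_{i\in N}\E\,\Delta_if(\bS_p),\qquad \int_{[0,1]^n}\hat f=\int_0^1\E f(\bS_p)\,dp.
\end{equation}

\section{Approximations of convex Lov\'asz extensions}

In this section we bound the error of $A_k$ on all submodular functions, monotone or not (see Theorem~\ref{thm:free}). For $S,T\subseteq N$ we
write $s=|S|$, $t=|T|$, $r=|S\cap T|$, and $m=|S\cup T|$. We start from the formula
\begin{equation}\label{eq:gram}
\langle\mn_S,\mn_T\rangle=\frac 1{m+2}\Big(\frac 1{s+1}+\frac 1{t+1}\Big)
\end{equation}
of Marichal and Mathonet \cite{MarMat08}. Define a linear operator $L$ on $V_n$ by
$$
L\,\mn_S:=s(s+1)\,\mn_S-s\sum_{i\in S}\mn_{S\setminus i}.
$$

\begin{lem}\label{lem:L}
For any $S,T\subseteq N$, we have
\begin{eqnarray}
\langle L\,\mn_S,\mn_T\rangle &=& \frac r{(m+1)(m+2)}\, ,\label{eq:L1}\\
\langle L(L-2)\,\mn_S,\mn_T\rangle &=& \frac{2r\,[(s-1)(t-1)+r-1]}{m(m+1)(m+2)}\, ,\label{eq:L2}
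\end{eqnarray}
where the last fraction is read as $0$ if $m=0$.
\end{lem}

\begin{pf*}{Proof.}
See Appendix A.\qed
\end{pf*}

By (\ref{eq:L1}), $L$ is self-adjoint. It preserves every $V_d$, and $L-d(d+1)$ maps $V_d$ into $V_{d-1}$. Therefore $L$ acts as multiplication
by $d(d+1)$ on the orthogonal complement of $V_{d-1}$ in $V_d$. We denote by $\hat f_{(d)}$ the component of $\hat f$ in this complement.

\begin{prop}\label{prop:parseval}
Let $f$ be any set function and put $h(S):=f(S)-f(\varnothing)-\sum_{i\in S}\Delta_if(S)$. Then
\begin{eqnarray}
\lefteqn{\sum_{d=2}^n(d-1)d(d+1)(d+2)\,\|\hat f_{(d)}\|^2}\nonumber\\
&=& \int_0^1(1-p)^2\,\E\Big[\sum_i\big(\Delta_ih(\bS_p)\big)^2+p\sum_i\sum_{j\neq i}\big(\Delta_i\Delta_jf(\bS_p)\big)^2\Big]\,dp.\label{eq:parseval}
\end{eqnarray}
\end{prop}

\begin{pf*}{Proof.}
The left-hand side is $\langle L(L-2)\hat f,\hat f\rangle$. If $\hat f=\mn_S$ with $S\neq\varnothing$, then $h=(1-s)f$. Hence the bilinear form
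associated with the right-hand side takes on the pair $(\mn_S,\mn_T)$ the value
$$
\int_0^1(1-p)^2\,\big[r(s-1)(t-1)+r(r-1)\big]\,p^{m-1}\,dp,
$$
which agrees with (\ref{eq:L2}).\qed
\end{pf*}

The next lemma is a familiar type of second moment bound for monotone processes; compare \cite[Lemma 1]{Ald16}.

\begin{lem}\label{lem:moment}
If $h$ is nonnegative and nondecreasing, then $\|\hat h\|^2\leqslant 2\big(\int\hat h\big)^2$.
\end{lem}

\begin{pf*}{Proof.}
Let $\bx$ be uniformly distributed and let $U_y:=\{i\mid x_i>y\}$. By (\ref{eq:lov}),
\begin{equation}\label{eq:square}
\|\hat h\|^2=2\int_0^1\!\!\int_y^1\E\big[h(U_y)\,h(U_z)\big]\,dz\,dy.
\end{equation}
Given $U_y$, the set $U_z$ retains each element of $U_y$ independently with probability $p=(1-z)/(1-y)$. Thus $\E[h(U_z)\mid U_y]\leqslant\E
h(\bS_p)$. The integral of this bound over $z\in[y,1]$ is $(1-y)\int\hat h\leqslant\int\hat h$, and the result follows.\qed
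\end{pf*}

\begin{thm}\label{thm:free}
Let $f$ be submodular and let $\omega:=\int\hat f-\frac 12\big(f(\varnothing)+f(N)\big)$. For every $k\geqslant 1$,
$$
\|\hat f-A_k\hat f\|\leqslant\frac{4\,\omega}{\sqrt{k(k+1)(k+2)(k+3)}}\, .
$$
\end{thm}

\begin{pf*}{Proof.}
With $h$ as in Proposition~\ref{prop:parseval}, we have $h(\varnothing)=0$ and
$$
\Delta_ih(S)=\sum_{j\in S\setminus i}\big(-\Delta_i\Delta_jf(S)\big).
$$
All the terms are nonnegative. Hence $h$ is nonnegative and nondecreasing, and $(\Delta_ih(S))^2\geqslant\sum_{j\in S\setminus
i}(\Delta_i\Delta_jf(S))^2$. Since $\Delta_i\Delta_jf(S)$ does not depend on whether $j\in S$, the second term in the brackets of
(\ref{eq:parseval}) has an expectation no larger than the first. Also, $(\Delta_ih)^2\leqslant\Delta_i(h^2)$. By (\ref{eq:russo}), the right-hand
side of (\ref{eq:parseval}) is therefore at most
$$
2\int_0^1(1-p)^2\,\frac d{dp}\,\E h(\bS_p)^2\,dp=4\int_0^1(1-p)\,\E h(\bS_p)^2\,dp\leqslant 2\,\|\hat h\|^2,
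$$
where we used $h(U_y)\geqslant h(U_z)$ in (\ref{eq:square}). With $F(p):=\E f(\bS_p)$, we have
$$
\int\hat h=\int_0^1\big(F(p)-F(0)-pF'(p)\big)\,dp=2\omega.
$$
By Lemma~\ref{lem:moment}, the sum in (\ref{eq:parseval}) is at most $16\,\omega^2$. It remains to keep the terms with $d>k$.\qed
\end{pf*}

For a capacity we have $\omega\leqslant 1/2$, which gives the upper bound on $E_k$ in (\ref{eq:main}). The following example gives the lower bound
by conjugation.

\begin{exmp}\label{ex:min}
Let $\hat f=\mn_N$ with $n+1=2k(k+1)$. Its variance is $\sigma^2=n/((n+1)^2(n+2))$. Let $\Lambda$ be a random variable equal to $d(d+1)$ with
probability $\|\hat f_{(d)}\|^2/\sigma^2$, for $d\geqslant 1$. Lemma~\ref{lem:L} gives $\E\Lambda=n+1$ and $\E\Lambda^2=2n(n+1)$. By the
Paley--Zygmund inequality, $\Lambda>k(k+1)$ with probability at least $1/8$. As $n\geqslant 3$, we obtain
$$
\|\hat f-A_k\hat f\|^2\geqslant\frac{\sigma^2}8\geqslant\frac 1{64\,k^2(k+1)^2}\, .
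$$
\end{exmp}

\section{Approximations that preserve convexity}

From now on we work with supermodular functions. We first prove the upper bound on $E_k^{\rm c}$. The construction keeps the variables with the
largest Shapley values and replaces the others by a sample.

\begin{thm}\label{thm:junta}
For every supermodular capacity $v$ and every $k\geqslant 1$, there is a supermodular capacity $u$ that depends on at most $k$ variables and
satisfies $\|\hat v-\hat u\|\leqslant(1+\sqrt 2)/\sqrt k$.
\end{thm}

\begin{pf*}{Proof.}
We may assume that $n>k$. Put $h_i:=\Delta_iv$ and $\phi_i:=\int\hat h_i$. By (\ref{eq:russo}), the numbers $\phi_i$ sum to $1$. Let $J$ consist
of $\lfloor k/2\rfloor$ indices with the largest $\phi_i$, so that $\phi_i\leqslant 2/k$ for $i\notin J$. Let $H$ be the average of $\hat v$ over
the variables outside $J$.

By the Efron--Stein inequality \cite[Theorem 3.1]{BouLugMas13}, $\|\hat v-H\|^2$ is at most the sum over $i\notin J$ of the mean variance of $\hat
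v$ in $x_i$. As a function of $x_i$, $\hat v$ ranges over an interval of length $\hat h_i(\bx)$. Since $h_i$ is nonnegative and nondecreasing,
Lemma~\ref{lem:moment} yields
$$
\|\hat v-H\|^2\leqslant\frac 14\sum_{i\notin J}\|\hat h_i\|^2\leqslant\frac 12\sum_{i\notin J}\phi_i^2\leqslant\frac 1k\, .
$$

Choose $K\subseteq N\setminus J$ with $|K|=\lceil k/2\rceil$. Let $\pi:N\to J\cup K$ fix the elements of $J$ and send the other elements to
independent uniform elements of $K$. Then $u(S):=\E\, v(\pi^{-1}(S))$ is a supermodular capacity that depends only on $J\cup K$. Moreover, $\hat
u(\bx)$ is the mean of $\hat v$ when the variables outside $J$ are drawn independently from the empirical distribution of $(x_i)_{i\in K}$.

Let $D(\bx)$ be the Kolmogorov distance from this distribution to the uniform one. The quantile coupling of the two distributions moves each
variable by at most $D(\bx)$. A Choquet integral is nondecreasing and commutes with the addition of constants, so it is $1$-Lipschitz for the
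maximum norm. Hence $|\hat u-H|\leqslant D$. Massart's inequality $\Pr(D>y)\leqslant 2\exp(-2|K|y^2)$ (see \cite{Mas90}) gives
$\|D\|^2\leqslant 1/|K|\leqslant 2/k$, which completes the proof.\qed
\end{pf*}

A {\em belief function}\/ is a capacity whose coefficients $a(T)$ are all nonnegative, and its conjugate is a {\em plausibility function}. For
this subclass, which contains Example~\ref{ex:min}, the constraint does not change the order of the worst error.

\begin{prop}\label{prop:belief}
There is an absolute constant $C$ such that, for every belief function $v$ and every $k\geqslant 1$, some supermodular capacity $u$ of degree at
most $k$ satisfies $\|\hat v-\hat u\|\leqslant C/k^2$.
\end{prop}

\begin{pf*}{Proof.}
By taking convex combinations, we reduce to $\hat v=\mn_N$, and we may assume that $n>k\geqslant 2$. For $y=0,\ldots,n-2$, the function
$$
u_y(S):=\frac{\max\{0,\,|S|-n+y+1\}}{y+1}
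$$
is a supermodular capacity, and $\hat u_y$ is the mean of the $y+1$ smallest variables. The difference between the largest and the smallest of
these has second moment $y(y+1)/((n+1)(n+2))$. Hence $\|\hat u_y-\mn_N\|\leqslant 2y/n$.

Put $l:=\lfloor(k+2)/4\rfloor$ and $b:=n/l^2$. Define a polynomial $Q$ of degree $4(l-1)\leqslant k-2$ by the Jackson type formula
$$
Q(n\sin^2\theta):=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^8 .
$$
Let $u$ be the convex combination of the $u_y$ with weights proportional to $(y+1)Q(y)$. As a function of $j=|S|$, it has second differences
proportional to $Q(n-1-j)$ for $1\leqslant j\leqslant n-1$. Thus its degree is at most $k$. We have $Q(y)\leqslant\min\{1,(b/y)^4\}$, and
$Q(y)\geqslant(2/\pi)^8$ for $0\leqslant y\leqslant b$. Therefore
$$
\|\hat u-\mn_N\|\leqslant\frac 2n\,\frac{\sum_yy(y+1)Q(y)}{\sum_y(y+1)Q(y)}=O\Big(\frac{b^3}{n\max\{1,b^2\}}\Big)=O(l^{-2}).\qed
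$$
\end{pf*}

\section{Interactions in supermodular functions of low degree}

In this section we show that a supermodular function of low degree cannot have a substantial interaction along a well dispersed family of small
sets (see Proposition~\ref{prop:rigid}).

The following setting is used in Sections 4 and 5 and in Appendices B and C. Fix $0<\delta<1/10$ and put $w:=\lceil 100/\delta\rceil$. Let $n=wq$
with $q\to\infty$, and put
$$
p:=n^{-\delta}.
$$
Asymptotic notation may depend on parameters fixed before $n$, but it is uniform in all the functions and distributions involved. We write
$a\asymp b$ when $a=O(b)$ and $b=O(a)$. Random objects are independent unless a dependence is specified.

Split $N$ into parts $N_1,\ldots,N_w$ of size $q$ and let $\Omega:=N_1\times\cdots\times N_w$. We identify $e\in\Omega$ with the set of its
coordinates and write $e_J:=\{e_j\mid j\in J\}$. We denote by $W$ a copy of $\bS_{\sqrt p}$.

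\begin{defn}\label{de:adm}
A probability distribution $\nu$ on $\Omega$ is {\em admissible}\/ if, for $e$ drawn from $\nu$,
\begin{itemize}
\item[(a)] any two coordinates of $e$ are independent and uniform;
\item[(b)] for all $i$ and $J\subseteq\{1,\ldots,w\}\setminus i$, the law of $(e_i,W\cup e_J)$ is within total variation distance $n^{-3}$ of the
law obtained when $e$ is uniform on $\Omega$.
\end{itemize}
\end{defn}

For a probability density $\rho$ on $[0,1]$, let $\bS_\rho$ be the set $\bS_t$ with $t$ drawn from $\rho$. A {\em window}\/ is a symmetric
triangular density whose support lies in $[0,1/2]$ and has length at least $2p$. With $e$ drawn from $\nu$, define
$$
I(f;\nu,\rho):=\E\big[\Delta_{e_1}f(\bS_\rho\cup e)-\Delta_{e_1}f(\bS_\rho)\big].
$$
This is the mean interaction between $e_1$ and the rest of $e$. If $f$ is supermodular, the expression in brackets is nonnegative.

In the rest of this section, $\nu$ is admissible and $u:2^N\to[0,n]$ is nondecreasing and supermodular. We write $u(A\mid Z):=u(Z\cup A)-u(Z)$. A
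random set is {\em $\tau$-spread}\/ if it contains each given element with probability at most $\tau$.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(i)] For all sets $A,Y,Z$, we have $u(A\mid Z\cup Y)\geqslant u(A\mid Z)-u(A\cap Y\mid Z)$.
\item[(ii)] If $A$ is $\tau$-spread and independent of $Z$, then $\E\,u(A\mid Z)\leqslant\tau n$.
\end{itemize}
\end{lem}

\begin{pf*}{Proof.}
Part (i) is the supermodular inequality for $Z\cup A$ and $Z\cup Y$. For (ii), fix $Z$ and consider the marginal vector $y_i:=u(i\mid
Z\cup\{1,\ldots,i-1\})$, as in \cite{Sha71}. It is nonnegative and its sum is at most $n$. Adding the elements of $A$ in increasing order shows
that $u(A\mid Z)\leqslant\sum_{i\in A}y_i$.\qed
\end{pf*}

We now introduce random trees. The indices in $e_m$ and $N_m$ are read modulo $w$. Fix numbers $\lambda_m\geqslant 1$, for $m>w$, that do not
depend on $n$. For $m\geqslant 1$ and a {\em root}\/ $b\in N_m$, define a random set $R_m(b)$ as follows.
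\begin{itemize}
\item If $m\leqslant w$, then $R_m(b):=\{b\}$.
\item If $m>w$, draw $e$ from $\nu$ conditioned on $e_m=b$. The {\em branch}\/ $B_m(b)$ is the union of the sets $R_j(e_j)$, $m-w<j<m$, drawn
independently given $e$. The set $R_m(b)$ is the union of a Poisson number, with mean $\lambda_m$, of independent copies of $B_m(b)$.
\end{itemize}
Thus $R_m(b)$ consists of the leaves of a tree. The number of leaves, counted with multiplicity, has finite moments and a law that does not depend
on $n$. Its mean $\ell_m$ depends only on the $\lambda_j$ with $j\leqslant m$.

We write $R_m$ when the root is uniform. By induction and Definition~\ref{de:adm}(a), $R_m$ is $(\ell_m/q)$-spread. For $m>w$, the same holds for
$R_m(b)$ and $B_m(b)$ with any fixed root $b$.

For $m\geqslant w$, draw $e$ from $\nu$ and let $C_m$ be the union of the sets $R_j(e_j)$, $m-w<j\leqslant m$, drawn independently given $e$.
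Define $C'_m$ in the same way, but with this initial $e$ uniform on $\Omega$. For a random set $Z$, put
$$
\Gamma_m(Z):=\E\,u(C_m\mid Z)-\sum_{m-w<j\leqslant m}\E\,u(R_j\mid Z).
$$

We need two lemmas. The first says that supermodularity carries an interaction along $e$ over to the trees. The second says that deep trees are
invisible to bounded functions of low degree.

\begin{lem}\label{lem:persist}
For fixed $m\geqslant w$, uniformly in the law of $Z$,
$$
\Gamma_{m+1}(Z)\geqslant\Gamma_m(Z)-\frac{2w\,\ell_{m+1-w}}{\sqrt{\lambda_{m+1}}}-o(1).
$$
\end{lem}

\begin{pf*}{Proof.}
We first show that adding $W$ hides the root of a branch. For random sets $X,X'$, let $d(X,X')$ be the total variation distance between the laws
of $W\cup X$ and $W\cup X'$. This distance is subadditive under independent unions and convex under mixtures. We claim that, for each fixed $i>w$,
there are random sets $\tilde B_i$ and $\tilde R_i$, whose laws do not depend on $b$, such that
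\begin{equation}\label{eq:hide}
\frac 1q\sum_{b\in N_i}d\big(B_i(b),\tilde B_i\big)=O(n^{-3}),\qquad\frac 1q\sum_{b\in N_i}d\big(R_i(b),\tilde R_i\big)=O(n^{-3}).
\end{equation}
Indeed, by induction, each set $R_j(e_j)$ with $j>w$ that occurs in $B_i(b)$ can be replaced by an independent copy of $\tilde R_j$ at an average
cost $O(n^{-3})$. The only part that still depends on $e$ is $e_J$, where $J=\{j\mid i-w<j\leqslant w\}$. By Definition~\ref{de:adm}(b), it can be
replaced by independent uniform elements at an average cost $n^{-3}$. This defines $\tilde B_i$. For $\tilde R_i$ we take a Poisson union of
copies of $\tilde B_i$, which multiplies the bound by $\lambda_i$.

Now let $b$ be uniform in $N_{m+1}$. Given $b$, draw independently
$$
A:=R_{m+1-w}(b),\qquad A':=R_{m+1}(b),\qquad B:=B_{m+1}(b).
$$
Then $A\cup B$ has the law of $C_m$ and $A'\cup B$ has the law of $C_{m+1}$. Consequently $\Gamma_{m+1}(Z)-\Gamma_m(Z)=D_1-D_2$, where
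\begin{eqnarray*}
D_1 &:=& \E\,u(B\mid Z\cup A\cup A')-\E\,u(B\mid Z\cup A),\\
D_2 &:=& \E\,u(A\mid Z\cup A'\cup B)-\E\,u(A\mid Z\cup A').
\end{eqnarray*}
Given $b$, the set $A'\cap B$ is $O(n^{-2})$-spread and independent of $Z\cup A$. By Lemma~\ref{lem:basic}, $D_1\geqslant -O(1/n)$.

To bound $D_2$, let $Y_t$ be the union of $t$ independent branches $B_{m+1}(b)$, and put $G(t):=\E\,u(A\mid Z\cup Y_t)$. If $T$ is Poisson with
mean $\lambda:=\lambda_{m+1}$, then
\begin{equation}\label{eq:poisson}
D_2=\E\big[G(T+1)-G(T)\big]=\frac{\E[(T-\lambda)\,G(T)]}\lambda\leqslant\Big(\frac{\E\,G(T)^2}\lambda\Big)^{1/2}.
\end{equation}
Since $|A|$ has bounded moments, we have $|A|\leqslant\frac 12p^{-1/2}$ except with probability $o(1/n)$. For such a set $A$, the set $W$ avoids
$A$ with probability at least $1/2$. Lemma~\ref{lem:basic}(i) then gives
$$
G(t)\leqslant 2\,\E\,u(A\mid Z\cup W\cup Y_t)+o(1),
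$$
uniformly in $t$. By (\ref{eq:hide}), replacing the $t$ branches by copies of $\tilde B_{m+1}$ changes this expectation by $O(tn^{-2})$. After
the replacement, $A$ is independent of the set to which it is added. By Lemma~\ref{lem:basic}(ii),
$$
0\leqslant G(t)\leqslant 2w\,\ell_{m+1-w}+o(1)+O(tn^{-2}).
$$
Substituting this into (\ref{eq:poisson}) proves the lemma.\qed
\end{pf*}

\begin{lem}\label{lem:blind}
Let $m:=(\lceil 5/\delta\rceil+2)\,w$. There are an integer $r\asymp np^2$ and an $O(p^2)$-spread random set $P$ with the following property. Let
$U$ and $U'$ be unions of $r$ independent copies of $C_m$ and of $C'_m$, respectively. Then, for every $g:2^N\to[-1,1]$ of degree at most
$n^{1-3\delta}$ and every $S\subseteq N$,
$$
\big|\E\,g(S\cup P\cup U)-\E\,g(S\cup P\cup U')\big|=O(n^{-1/2+2\delta}).
$$
\end{lem}

\begin{pf*}{Proof.}
See Appendix B.\qed
\end{pf*}

\begin{prop}\label{prop:rigid}
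Let $\nu$ be admissible, let $\rho$ be a window, and let $u:2^N\to[0,n]$ be nondecreasing, supermodular, and of degree at most $n^{1-3\delta}$.
Then $I(u;\nu,\rho)=o(1)$.
\end{prop}

\begin{pf*}{Proof.}
Note that $C_w=e$. Supermodularity gives $u(e\setminus e_1\mid Z)\geqslant\sum_{j=2}^w u(e_j\mid Z)$. Hence
$$
u(e\mid Z)-\sum_{j=1}^wu(e_j\mid Z)\geqslant 1_{\{e_1\notin Z\}}\,\big(\Delta_{e_1}u(Z\cup e)-\Delta_{e_1}u(Z)\big).
$$
The last factor does not depend on whether $e_1\in Z$, and $\rho$ is supported in $[0,1/2]$. Thus $\Gamma_w(\bS_\rho)\geqslant\frac
12I(u;\nu,\rho)$, and it suffices to bound $\Gamma_w(\bS_\rho)$.

We first check that, for every $O(p^2)$-spread random set $Y$,
\begin{equation}\label{eq:background}
\Gamma_w(\bS_\rho\cup Y)\geqslant\Gamma_w(\bS_\rho)-O(p).
\end{equation}
The set $Y$ avoids any given $e$ with probability $1-O(p^2)$, and $\E\,u(e\mid\bS_\rho)\leqslant w$ by Lemma~\ref{lem:basic}(ii). By
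Lemma~\ref{lem:basic}(i), adding $Y$ therefore lowers the first term of $\Gamma_w$ by at most $O(p^2)$. Put $\zeta(t):=\E\,u(Y\mid\bS_t)$, so that
$0\leqslant\zeta\leqslant O(p^2n)$. By (\ref{eq:russo}), adding $Y$ raises the subtracted sum by
$$
\frac 1q\int_0^1(1-t)\,\rho(t)\,\zeta'(t)\,dt=-\frac 1q\int_0^1\big((1-t)\rho(t)\big)'\,\zeta(t)\,dt=O(p),
$$
because $\int|\rho'|\leqslant 2/p$. This proves (\ref{eq:background}).

Fix $\varepsilon>0$ and take $m$ as in Lemma~\ref{lem:blind}. Choose $\lambda_{w+1},\ldots,\lambda_m$ successively so that
$2w\,\ell_{j-w}/\sqrt{\lambda_j}\leqslant\varepsilon/m$, and let $r$ and $P$ be given by that lemma. Let $Q$ be the union, over $m-w<j\leqslant m$,
of a Poisson number with mean $r$ of independent copies of $R_j$. For $0\leqslant i<r$, let $Z_i$ be the union of $\bS_\rho$, $P$, $Q$, $i$ copies
of $C_m$, and $r-1-i$ copies of $C'_m$. The part added to $\bS_\rho$ is $O(p^2)$-spread. By (\ref{eq:background}) and Lemma~\ref{lem:persist},
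\begin{equation}\label{eq:deep}
\Gamma_m(Z_i)\geqslant\Gamma_w(\bS_\rho)-\varepsilon-o(1).
\end{equation}

Because $Z_i$ contains $Q$, adding one more copy of some of the sets $R_j$ changes the law of $Z_i$ by $O(r^{-1/2})$ in total variation. Moreover,
$\E\,u(R_j\mid Z)\leqslant w\ell_j$ for every fixed set $Z$. Adding the $w$ independent constituents of $C'_m$ one at a time, we obtain
$$
\E\,u(C'_m\mid Z_i)=\sum_{m-w<j\leqslant m}\E\,u(R_j\mid Z_i)+o(1).
$$
Together with (\ref{eq:deep}), this gives
$$
\E\,u(Z_i\cup C_m)-\E\,u(Z_i\cup C'_m)\geqslant\Gamma_w(\bS_\rho)-\varepsilon-o(1).
$$
The sum of the left-hand sides over $i$ telescopes. By Lemma~\ref{lem:blind} applied to $u/n$, it is $O(n^{1/2+2\delta})$. Since $r\asymp
n^{1-2\delta}$ and $\delta<1/10$, we conclude that $\Gamma_w(\bS_\rho)\leqslant\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, the result
follows.\qed
\end{pf*}

\section{The cost of preserving convexity}

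We now exhibit a supermodular function whose interaction along an admissible distribution is large, and we show that any good least squares
approximation must inherit this interaction.

Almost everywhere, the derivative of $\hat f$ with respect to $x_a$ is $\Delta_af(\{j\mid x_j>x_a\})$. For any triangular density $\rho$ supported
in $[0,1]$, integration by parts therefore gives
\begin{equation}\label{eq:parts}
\int_{[0,1]^n}\hat f(\bx)\,\rho'(1-x_a)\,d\bx=\E\,\Delta_af(\bS_\rho).
\end{equation}
Let $\rho_0$ be the window with support $[2p,4p]$. For $e\in\Omega$, put
$$
\Psi_e(\bx):=\rho_0'(1-x_{e_1})\,\prod_{j=2}^w p^{-1}\,1_{\{x_{e_j}>1-p\}}.
$$
The same integration by parts yields
\begin{equation}\label{eq:test}
\langle\hat f,\Psi_e\rangle=\E\,\Delta_{e_1}f(\bS_{\rho_0}\cup e),\qquad\mbox{while}\qquad\|\Psi_e\|^2=2p^{-w-2}.
\end{equation}
For a distribution $\mu$ on $\Omega$, let $\Psi_\mu:=\sum_{e\in\Omega}\big(\mu(e)-q^{-w}\big)\Psi_e$.

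\begin{lem}\label{lem:matroid}
For all large $n=wq$, there are distributions $\mu,\nu$ on $\Omega$ and a supermodular function $f$, with $f(\varnothing)=0<f(N)$ and all
increments $\Delta_af(S)$ in $\{0,1\}$, such that
\begin{itemize}
\item[(i)] $\nu$ is admissible and $\nu\geqslant(1-n^{-5})\,\mu$,
\item[(ii)] $\|\Psi_\mu\|\leqslant p^{-5}n^{-1/2}$,
\item[(iii)] $\langle\hat f,\Psi_\mu\rangle\geqslant 3/4$.
\end{itemize}
\end{lem}

\begin{pf*}{Proof.}
See Appendix C.\qed
\end{pf*}

We can now prove the remaining inequality in (\ref{eq:main}). The approximation is not assumed to be monotone or normalized.

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ and every sufficiently large $k$, there is a matroid on at most $k^{1+\varepsilon}$ elements whose normalized rank
function $v$ satisfies
$$
\|\hat v-\hat g\|\geqslant k^{-1/2-\varepsilon}
$$
for every submodular function $g$ of degree at most $k$.
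\end{thm}

\begin{pf*}{Proof.}
Take $f,\mu,\nu$ from Lemma~\ref{lem:matroid}. We show that, for large $n$, no supermodular function $g$ of degree at most $n^{1-3\delta}$
satisfies
\begin{equation}\label{eq:close}
\|\hat g-\hat f\|\leqslant\frac 12\,p^5n^{1/2}.
\end{equation}
Suppose that $g$ does. Then $\langle\hat g,\Psi_\mu\rangle\geqslant 1/4$ by (ii) and (iii).

We begin by controlling the mean increments $y_a(t):=\E\,\Delta_ag(\bS_t)$, which are nondecreasing in $t$. Let $\rho$ be the symmetric
triangular density on $[0,p]$ or on $[1-p,1]$. The functions $\rho'(1-x_a)$, $a\in N$, are orthogonal and have norm $4p^{-3/2}$. By
(\ref{eq:parts}) and Bessel's inequality,
$$
\sum_{a\in N}\big|\E\,\Delta_a(g-f)(\bS_\rho)\big|\leqslant 4p^{-3/2}n^{1/2}\,\|\hat g-\hat f\|\leqslant n.
$$
Since the increments of $f$ lie in $[0,1]$, the negative and positive parts satisfy
\begin{equation}\label{eq:ends}
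\sum_{a\in N}y_a(p)^-\leqslant n,\qquad\sum_{a\in N}y_a(1-p)^+\leqslant 2n.
\end{equation}

Let $S'$ be obtained from $S$ by switching the membership of each element of $N$ independently with probability $p$, and put $\tilde g(S):=\E\,
g(S')$. This operation does not increase the degree, and $\Delta_a\tilde g(S)=(1-2p)\,\E\,\Delta_ag(S')$. Hence $\tilde g$ is supermodular, with
increments between $(1-2p)\,y_a(p)$ and $(1-2p)\,y_a(1-p)$. By (\ref{eq:ends}), the function
$$
u(S):=\frac 13\Big(\tilde g(S)-\tilde g(\varnothing)+\sum_{a\in S}y_a(p)^-\Big)
$$
satisfies the assumptions of Proposition~\ref{prop:rigid}.

Let $\rho_1$ be the window that is sent to $\rho_0$ by $t\mapsto t':=p+(1-2p)t$. For $t$ in its support, the switching turns $\bS_t$ into
$\bS_{t'}$. It turns $\bS_t\cup e$ into $\bS_{t'}\cup e'$, where $e'$ retains each element of $e$ independently with probability
$1-p/(1-t')\geqslant 1-2p$. Keeping only the event $e'=e$, we find
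$$
(1-2p)^{w+1}\,I(g;\nu,\rho_0)\leqslant I(\tilde g;\nu,\rho_1)=3\,I(u;\nu,\rho_1)=o(1).
$$
By (i), we also have $I(g;\mu,\rho_0)=o(1)$.

Put $z_a:=\E\,\Delta_ag(\bS_{\rho_0})$, so that $|z_a|\leqslant 2n$ by (\ref{eq:ends}). By (\ref{eq:test}) and supermodularity, $\langle\hat
g,\Psi_e\rangle\geqslant z_{e_1}$ for every $e$. Since $e_1$ is uniform under $\nu$, it follows that
$$
\langle\hat g,\Psi_\mu\rangle\leqslant I(g;\mu,\rho_0)+\sum_{e\in\Omega}\big(\mu(e)-\nu(e)\big)\,z_{e_1}=o(1).
$$
This contradiction shows that (\ref{eq:close}) is impossible.

The function $S\mapsto f(N)-f(N\setminus S)$ is submodular, vanishes at $\varnothing$, and has increments in $\{0,1\}$. It is therefore the rank
function of a matroid of rank $f(N)\leqslant n$. By conjugation, its normalization $v$ satisfies $\|\hat v-\hat g\|\geqslant\frac
12n^{-1/2-5\delta}$ for every submodular $g$ of degree at most $n^{1-3\delta}$. Given $k$, let $n$ be the least multiple of $w$ with
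$n^{1-3\delta}\geqslant k$. Then $n\sim k^{1/(1-3\delta)}$, and the theorem follows when $\delta$ is small enough in terms of $\varepsilon$.\qed
\end{pf*}

\begin{rem}
By Theorems~\ref{thm:junta} and \ref{thm:main}, the worst error over submodular capacities is $k^{-1/2+o(1)}$ for each of three nested classes of
approximations: submodular capacities that depend on at most $k$ variables, submodular capacities of degree at most $k$, and all submodular
functions of degree at most $k$. Our proof does not determine the $o(1)$ term. Nor does it determine the exponent when the approximation is
required to be a capacity but need not be submodular.
\end{rem}

\section*{Appendix A: Proof of Lemma \ref{lem:L}}

Both formulas are clear if $S=\varnothing$, so let $s\geqslant 1$. Removing from $S$ one of the $r$ elements of $S\cap T$ lowers $r$ by one and
preserves $m$. Removing one of the other $s-r$ elements preserves $r$ and lowers $m$ by one. By (\ref{eq:gram}),
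$$
\langle L\,\mn_S,\mn_T\rangle=\frac{s(s+t+2)}{(t+1)(m+2)}-\frac{s+t+1}{t+1}\Big(\frac r{m+2}+\frac{s-r}{m+1}\Big).
$$
After multiplication by $(t+1)(m+1)(m+2)$, the right-hand side becomes
$$
s(m-s-t)+r(s+t+1)=r(t+1),
$$
since $m=s+t-r$. This proves (\ref{eq:L1}).

Expanding $(L-2)\,\mn_S$ and applying (\ref{eq:L1}) to each term, we see that the left-hand side of (\ref{eq:L2}) equals
$$
\frac{(s^2+s-2)\,r-s\,r(r-1)}{(m+1)(m+2)}-\frac{s(s-r)\,r}{m(m+1)}=\frac{2r\,[m(s-1)-s(s-r)]}{m(m+1)(m+2)}\, .
$$
The expression in brackets is $st-m=(s-1)(t-1)+r-1$.\qed

\section*{Appendix B: Proof of Lemma \ref{lem:blind}}

We first prove that averaging a bounded polynomial over a centered sample mean lowers its effective degree. Polynomials may take values in a
normed space.

\begin{lem}\label{lem:mean}
Let $F$ be a polynomial of degree at most $d\geqslant 1$ with $\|F\|\leqslant 1$ on the convex hull of a finite set $\Xi$ of vectors. Let $\gamma$
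range over the distributions on $\Xi$ with mean zero, and let $\bar\xi_h$ be the mean of $h$ independent samples from $\gamma$. Then, for all
integers $h\geqslant 1$,
$$
\E\,F(\bar\xi_h)=F(0)+\sum_{j=1}^dc_j(\gamma)\,h^{-j},
$$
where $c_j$ is a polynomial in $\gamma$ of degree at most $j$ and $\|c_j(\gamma)\|\leqslant 4d\,(19\,d^3/j^2)^j$.
\end{lem}

\begin{pf*}{Proof.}
Expand the homogeneous part of degree $a\geqslant 1$ multilinearly, and group the terms by the partition of the $a$ arguments according to which
sample they use. A partition with a singleton block contributes zero. Any other partition has $b\leqslant a/2$ blocks and contributes
$h^{-a}h(h-1)\cdots(h-b+1)$ times a polynomial of degree at most $b$ in $\gamma$. The powers $h^{-j}$ that occur satisfy $j\geqslant a-b\geqslant
b$. This gives the expansion and the degree bound.

The polynomial $\varphi(x):=F(0)+\sum_jc_j(\gamma)\,x^j$ has norm at most $1$ at $0$ and at every point $1/h$. Put $h_i:=\lfloor d^3/i^2\rfloor$
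for $i=1,\ldots,d$. For $l\neq i$ we have $d^3\,|i^{-2}-l^{-2}|\geqslant 2|i-l|$, and hence
$$
\Big|1-\frac{h_l}{h_i}\Big|\geqslant\Big|1-\frac{i^2}{l^2}\Big|\Big(1-\frac 1{2|i-l|}\Big).
$$
It follows that
$$
\prod_{l\neq i}\Big|1-\frac{h_l}{h_i}\Big|\geqslant\frac{(d-i)!\,(d+i)!}{2\,d!^2}\,\bigg(4^{-d}{2d\choose d}\bigg)^2\geqslant\frac 1{8d}\, .
$$
Lagrange interpolation gives
$$
\varphi(x)=\varphi(0)\prod_{l=1}^d(1-h_lx)+\sum_{i=1}^d\varphi(1/h_i)\,h_ix\,\prod_{l\neq i}\frac{1-h_lx}{1-h_l/h_i}\, .
$$
Thus $\|c_j(\gamma)\|\leqslant(1+8dj)\,\sigma_j$, where $\sigma_j$ is the $j$th elementary symmetric function of the $h_i$. The product formula
for $\sinh$ yields $\sigma_j\leqslant(\pi^2d^3)^j/(2j+1)!$. We conclude by using $1+8dj\leqslant 4d(2j+1)$ and $(2j)!\geqslant(2j)^{2j}\exp(-2j)$.\qed
\end{pf*}

Let $k:=\lfloor n^{1-3\delta}\rfloor$, and equip the space of set functions of degree at most $k$ with the maximum norm. A random set $R$ acts on
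this space by
$$
[R]\,g(S):=\E\,g(S\cup R).
$$
These operators are commuting contractions, and independent unions correspond to products. The functions $S\mapsto 1_{\{S\cap T=\varnothing\}}$,
$|T|\leqslant k$, form a common eigenbasis, with eigenvalues $\Pr(R\cap T=\varnothing)$. The coefficient indexed by $T$ of any $g$ in this basis
is at most $2^{|T|}\max|g|$ in absolute value. Hence an operator $X$ that is diagonal in this basis satisfies
\begin{equation}\label{eq:diag}
\|X\|\leqslant(2n+1)^k\,\max\{|\theta|\mid\theta\mbox{ is an eigenvalue of }X\}.
\end{equation}

For $j>w$ and a distribution $\beta$ on $N_j$, put $X_j(\beta):=\sum_b\beta(b)\,[B_j(b)]-1$. Then $\exp(sX_j(\beta))$ is the operator of a union
of branches whose number is Poisson with mean $s$ and whose roots are drawn from $\beta$. In particular,
$[R_j(b)]=\exp(\lambda_jX_j(\BOne_b))$, where $\BOne_b$ is the point mass at $b$.

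We say that $j$ {\em has effective degree $K$}\/ if there are an $O(p^2)$-spread random set $P_j$, a number $s_j\asymp np^2$, and an
operator-valued polynomial $F_j$ of degree at most $K$ such that, for all distributions $\beta$ on $N_j$,
\begin{equation}\label{eq:effective}
\big\|\,[P_j]\exp(s_jX_j(\beta))-F_j(\beta)\,\big\|=O(1/n).
\end{equation}
Put $K_a:=\max\{n^{1/8},\,n^{1-5\delta/2-a\delta/5}\}$. We prove by induction on $a\geqslant 0$ that every fixed $j>(a+1)w$ has effective degree
$K_a$.

{\em The case $a=0$.} Take $P_j=\varnothing$ and $s_j=np^2$. Every branch is $O(1/n)$-spread, so the eigenvalues of $s_jX_j(\beta)$ lie in
$[-k,0]$ for large $n$. On this interval, the Taylor polynomial of the exponential of degree $K=\lfloor K_0\rfloor$ has error at most
$k^{K+1}/(K+1)!\leqslant 2^{-K_0}$. Since $k\log n=o(K_0)$, (\ref{eq:effective}) follows from (\ref{eq:diag}).

{\em A reduction step.} Let $J$ be a set of at most $w$ consecutive indices, each of effective degree $K_a$. Let $\upsilon_j$ be the uniform
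distribution on $N_j$, and define an $O(p^2)$-spread random set $P_J$ by
$$
[P_J]:=\prod_{j\in J}[P_j]\exp(s_jX_j(\upsilon_j)).
$$
Let $\gamma$ be any distribution on $\prod_{j\in J}N_j$ with uniform marginals, and put
$$
\Pi_\gamma:=\sum_e\gamma(e)\prod_{j\in J}[R_j(e_j)].
$$
Under $\gamma$, the vector $\xi:=(\BOne_{e_j}-\upsilon_j)_{j\in J}$ has mean zero. Let $r\asymp np^2$ be an integer such that
$\alpha_j:=r\lambda_j/s_j\leqslant 1$ for all $j\in J$. Writing $\bar\xi_{r,j}$ for the $j$th component of the mean of $r$ samples, we have the
exact identity
$$
[P_J]\,\Pi_\gamma^r=\E\prod_{j\in J}\exp\big(r\lambda_jX_j(\upsilon_j)\big)\,[P_j]\exp\big(s_jX_j(\upsilon_j+\alpha_j\bar\xi_{r,j})\big).
$$
Here $\upsilon_j+\alpha_j\bar\xi_{r,j}$ is a probability distribution. By (\ref{eq:effective}), the right-hand side is $\E\,F(\bar\xi_r)+O(1/n)$,
where
$$
F(\xi):=\prod_{j\in J}\exp\big(r\lambda_jX_j(\upsilon_j)\big)\,F_j(\upsilon_j+\alpha_j\xi_j).
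$$
This polynomial does not depend on $\gamma$. Its degree is at most $d:=\lfloor wK_a\rfloor$, and for large $n$ its norm is at most $2$ on the
convex hull of the possible vectors $\xi$. By Lemma~\ref{lem:mean}, for every $K\geqslant 0$, the operator $[P_J]\,\Pi_\gamma^r$ differs from a
polynomial in $\gamma$ of degree at most $K$ by at most
\begin{equation}\label{eq:reduce}
O(1/n)+8d\sum_{K<i\leqslant d}\Big(\frac{19\,d^3}{i^2\,r}\Big)^i
\end{equation}
in norm.

{\em From $a$ to $a+1$.} Let $l>(a+2)w$ and $J:=\{l-w+1,\ldots,l-1\}$. For a distribution $\beta$ on $N_l$, draw $e_l$ from $\beta$ and then draw
the other coordinates from $\nu$ conditioned on $e_l$. The law $\gamma_\beta$ of these other coordinates is linear in $\beta$, and it has uniform
marginals by Definition~\ref{de:adm}(a). Moreover, $X_l(\beta)=\Pi_{\gamma_\beta}-1$.

Take $P_l:=P_J$ and $s_l:=\frac 12\min_{j\in J}s_j/\lambda_j$. Then $[P_l]\exp(s_lX_l(\beta))$ is the average of $[P_J]\,\Pi_{\gamma_\beta}^r$
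over a Poisson variable $r$ with mean $s_l$. The values of $r$ outside $[s_l/2,2s_l]$ contribute $O(1/n)$. For the other values, apply
(\ref{eq:reduce}) with $K=K_{a+1}$. We have
$$
\frac{d^3}{K_{a+1}^2\,r}=O\Big(n^{2\delta/5}\,\frac{K_0}{n^{1-2\delta}}\Big)=O(n^{-\delta/10})
$$
and $K_{a+1}\geqslant n^{1/8}$, so the error is $O(1/n)$. Averaging the resulting polynomials shows that $l$ has effective degree $K_{a+1}$.

{\em Conclusion.} Let $a:=\lceil 5/\delta\rceil$, so that $K_a=n^{1/8}$ and $m=(a+2)w$. Take
$$
J:=\{m-w+1,\ldots,m\},\qquad P:=P_J,\qquad r:=\Big\lfloor\min_{j\in J}s_j/\lambda_j\Big\rfloor .
$$
By (\ref{eq:reduce}) with $K=0$, the operator $[P]\,\Pi_\gamma^r$ is within $O(d^4/r)=O(n^{-1/2+2\delta})$ of an operator that does not depend on
$\gamma$. For $\gamma=\nu$ we have $\Pi_\gamma=[C_m]$, and for uniform $\gamma$ we have $\Pi_\gamma=[C'_m]$. This proves the lemma.\qed

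\section*{Appendix C: Proof of Lemma \ref{lem:matroid}}

Draw $M:=\lceil np^{6-w}\rceil$ independent uniform elements of $\Omega$, which we call {\em edges}, and let $\mu$ be their empirical
distribution. Note that $M\geqslant n^{90}$. We show that all the required properties hold with probability $1-o(1)$.

{\em Property (ii).} The function $\Psi_\mu$ is a mean of $M$ independent centered terms. By (\ref{eq:test}), $\E\|\Psi_\mu\|^2\leqslant
2p^{-w-2}/M\leqslant 2p^{-8}/n$, and Markov's inequality applies.

{\em Property (i).} Let $\varphi$ be the density of $\mu$ with respect to the uniform distribution, and let $\varphi_i$ and $\varphi_{ij}$ be its
one- and two-dimensional marginal densities. Each of their values has mean $1$ and variance at most $q^2/M$. By Chebyshev's inequality and a union
bound, all these values are within $n^{-6}$ of $1$ with probability $1-o(1)$. The function
$$
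\theta:=\sum_i(\varphi_i-1)+\sum_{i<j}(\varphi_{ij}-\varphi_i-\varphi_j+1)
$$
then satisfies $|\theta|\leqslant n^{-5}$. Let $\nu$ have density $(1-n^{-5})(\varphi-\theta)+n^{-5}$. Then $\nu\geqslant(1-n^{-5})\,\mu$, and
all the two-dimensional marginals of $\nu$ are exactly uniform.

Fix $i$ and $J$ as in Definition~\ref{de:adm}(b). For fixed $e$, consider the density of $(e_i,W\cup e_J)$ with respect to the product of the
uniform law on $N_i$ and the law of $W$. Its second moment is $q\,p^{-|J|/2}$. By independence of the edges, the total variation distance in
Definition~\ref{de:adm}(b), computed for $\mu$, has mean at most
$$
\big(np^{-w/2}/M\big)^{1/2}\leqslant p^{w/4-3}\leqslant n^{-24}.
$$
There are boundedly many pairs $(i,J)$, and passing from $\mu$ to $\nu$ costs at most $n^{-5}$. Hence $\nu$ is admissible with probability
$1-o(1)$.

{\em Construction of $f$.} Put $s:=\lceil 7pn\rceil$, and let $c(T)$ count the edges contained in $T$, with multiplicity. The function $c$ is
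supermodular. A given set of size $t$ contains a uniform element of $\Omega$ with probability at most $(t/n)^w$. Let $1\leqslant t\leqslant 3s$ and
$j:=\lfloor t/4\rfloor+1$. The probability that some set of size $t$ contains at least $j$ edges is at most
$$
\Big(\frac{3n}t\Big)^t\Big(\frac{3M(t/n)^w}j\Big)^j\leqslant\Big(972\,\frac Mn\Big(\frac tn\Big)^{w-5}\Big)^j=\big(O(p)\big)^j .
$$
Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
c(T)\leqslant|T|/4\qquad(|T|\leqslant 3s).
\end{equation}
Let $\mathcal T$ consist of $N$ and the sets of size at most $3s$. Put $c^*(N):=n-s$ and $c^*(T):=c(T)$ for the other $T\in\mathcal T$. Define
$$
f(S):=\max_{T\in\mathcal T}\big(c^*(T)-|T\setminus S|\big).
$$
The increments of $f$ lie in $\{0,1\}$. Assume (\ref{eq:sparse}). Then $f(\varnothing)=0$ and $f(N)=n-s$. If $T\neq N$ attains the maximum for
$S$, comparison with $N$ gives
$$
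|T|\leqslant|S|+|T\setminus S|\leqslant s+c(T)\leqslant s+|T|/4,
$$
so that $|T|\leqslant 4s/3$.

Let $T$ and $T'$ be maximizers for $S$ and $S'$. By the last bound, $T\cup T'$ and $T\cap T'$ belong to $\mathcal T$. We have $c^*(T\cup
T')+c^*(T\cap T')\geqslant c^*(T)+c^*(T')$, with equality if $T$ or $T'$ is $N$. An element by element check also gives
$$
|(T\cup T')\setminus(S\cup S')|+|(T\cap T')\setminus(S\cap S')|\leqslant|T\setminus S|+|T'\setminus S'|.
$$
Hence $f$ is supermodular.

{\em Property (iii).} Let $e$ be an edge, let $S\subseteq N$, and let $T$ be a maximizer for $(S\cup e)\setminus e_1$. If $e_1\in T$, the value of
$T$ increases by one when $e_1$ is added to the argument of $f$. If $e_1\notin T$, the set $T\cup e\in\mathcal T$ contains an additional edge and
no additional element outside $S\cup e$. In both cases $\Delta_{e_1}f(S\cup e)=1$. By (\ref{eq:test}), it remains to prove that
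\begin{equation}\label{eq:typical}
\E\,\Delta_{e_1}f(\bS_{\rho_0}\cup e)=o(1)\qquad\mbox{for $e$ uniform on $\Omega$.}
\end{equation}

Fix $S$ with $|S|\leqslant s$ and put $x:=\lceil p^2n\rceil$. If $f(S)\geqslant x$, then some set $B$ of size $b\leqslant 3s$ satisfies $c(S\cup
B)\geqslant b+x$. For each $B$, the count $c(S\cup B)$ is binomial with mean at most $\kappa:=M(4s/n)^w=O(p^6n)$. Also, ${n\choose
b}\leqslant{n\choose b+x}\leqslant(3n/x)^{b+x}$ for large $n$. Over the choice of the edges, we thus have
$$
\Pr\big(f(S)\geqslant x\big)\leqslant\sum_{b=0}^{3s}\Big(\frac{9n\kappa}{x^2}\Big)^{b+x}=o(1/n),
$$
because $n\kappa/x^2=O(p^2)$.

For given edges, put $F(t):=\E f(\bS_t)$. We have $\Pr(|\bS_{6p}|>s)=o(1/n)$, and $0\leqslant f\leqslant n$ under (\ref{eq:sparse}). Hence the mean
of $F(6p)$ on the event (\ref{eq:sparse}) is at most $x+o(1)$. With probability $1-o(1)$, we therefore have both (\ref{eq:sparse}) and
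$F(6p)\leqslant p^{3/2}n$.

Finally, let $t\leqslant 4p$. An independent copy of $\bS_p$ meets every part $N_j$ with probability $1-o(1)$. Choosing $e_2,\ldots,e_w$ uniformly
within this copy couples $\bS_t\cup(e\setminus e_1)$ inside a copy of $\bS_{5p}$ that is independent of $e_1$, except with probability $o(1)$.
The increments of $f$ are nondecreasing, and $F$ is convex and nonnegative. By (\ref{eq:russo}), the left-hand side of (\ref{eq:typical}) is at
most
$$
\frac{F'(5p)}q+o(1)\leqslant\frac{F(6p)}{pq}+o(1)\leqslant w\sqrt p+o(1),
$$
as required.\qed

\end{document}
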